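\documentclass[letterpaper,12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large \textbf{Density Estimation in the Pile-up Model with Unknown Timing Errors: Two Intensities Replace Calibration}}\\
~\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In fluorescence lifetime measurements, the arrival time of the first photon is recorded with a random error whose law is usually obtained by calibration. We show that the pile-up effect makes this calibration unnecessary. Samples taken at any two laser intensities determine both the arrival time distribution and the error distribution, up to a shift. Nothing is assumed on the error, and the arrival time distribution is only required to start like a power. We then find the exact order of the minimax integrated squared risk over H\"older classes for ordinary smooth errors. It has an elbow, on one side of which the rate is the same as with a known error law. An adaptive estimator and an oracle inequality are also given.
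\end{abstract}

\section{Introduction}
The subject of this paper is density deconvolution from piled-up observations when the error distribution is unknown and no sample of errors is available. An observation is the minimum of a random number of independent arrival times, plus an error. The minimum distorts the target distribution in a nonlinear way, and the experimenter controls the strength of this distortion. The error acts linearly and stays the same. We use this difference to separate the two.

The model comes from Time-Correlated Single-Photon Counting (TCSPC), see \cite{OCP}. After each laser pulse, a Poisson number of fluorescence photons reach the detector and only the first one is timed. There are two kinds of timing errors. Some, like the moment of excitation within the pulse, affect each photon separately and enter before the minimum. Others affect the recorded event as a whole and enter after the minimum. Examples are the fluctuation of the trigger, the build-up of the avalanche in a single-photon diode and the timing electronics. We call the sum of the latter errors the \textit{jitter}.

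\cite{CR} constructed adaptive estimators of the lifetime density under pile-up and errors of the first kind; see \cite{CR2} for further weighted estimators. The error law has to be known, or estimated from a large independent sample. In practice the instrument response may change between measurements, which has led to blind algorithms for multi-exponential decays \citep{GS}. A separate line of work shows that pile-up need not be avoided: \cite{RRS} found that it pays to work at high intensity, and \cite{JJ} give efficiency bounds for detectors with dead time.

Here we add an unknown jitter to the model of Comte and Rebafka and record data at two intensities. Our first result is that the lifetime law and the jitter law are then both identified, whatever the jitter law is. Our second result is the minimax rate. To describe it in the simplest case, suppose that the jitter is the only error, that it is ordinary smooth of order $\gamma$, and that the density has H\"older regularity $s>1$ on $[0,\infty)$ and is positive at $0$. Then the minimax mean integrated squared error (MISE) on $[0,T]$ has the order
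$$n^{-\frac{2s}{2s+2\gamma+1}}\ \text{ if } s<\gamma+\tfrac12,\qquad
n^{-\frac12}\ln n\ \text{ if } s=\gamma+\tfrac12,\qquad
n^{-\frac{2s+1}{2s+2\gamma+3}}\ \text{ if } s>\gamma+\tfrac12 .$$
The first rate is the classical one for a known error law \citep{FAN}. The loss in the other two cases comes only from the vicinity of the origin. On any interval $[t_0,T]$ with $t_0>0$, the known-error rate is reached for all $s>1$ and $\gamma>0$.

Other approaches to unknown errors use a noise sample \citep{JOH,CL}, repeated measurements \citep{LV}, several order statistics of the same draw \citep{CLX}, a symmetric error \citep{DH}, or a multivariate signal with dependent coordinates \citep{GLL}. None of these is available here. The closest work that we know of comes from auction theory, where the number of bidders plays the role of the number of photons. The idea of varying this number to remove a common additive term appears in \cite{HQT}. It leads to the question, studied by \cite{KY}, whether the ratio of the Laplace transforms of two powers of a function determines the function. These authors obtain uniqueness under analyticity assumptions, which allow the distribution to be rebuilt from Taylor coefficients. Our uniqueness result also applies to these order statistics. It needs finitely many derivatives of the true distribution near its left endpoint, and no regularity elsewhere or for the competing distribution. We know of no earlier stability inequality or minimax rate for this problem.

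Section \ref{ident} presents the model and the identifiability results. Section \ref{estim} contains the estimator, the minimax rates and the adaptive procedure. The proofs are collected in Section \ref{proofs}.

\section{The Pile-up Model with Unknown Jitter}\label{ident}
We first reduce the problem to a nonlinear Volterra equation, and then state what this equation identifies.

\subsection{The model}
Let $X_k=Y_k+\eta_k$, $k\geq1$, be i.i.d.\ with cumulative distribution function (cdf) $F$. The lifetimes $Y_k\geq0$ have the target distribution, and the errors $\eta_k\geq0$ have a known law; the case $\eta_k=0$ is allowed. Fix two known intensities $0<\mu_1<\mu_2$. For $j=1,2$, let $N_j$ be Poisson with parameter $\mu_j$, conditioned to be positive. We observe two independent samples of size $n$, made of copies of
\begin{equation}\label{model}
Z^{(j)}=\min\{X_1,\dots,X_{N_j}\}+\xi,\qquad j=1,2 .
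\end{equation}
The variables $Y_k,\eta_k,N_j,\xi$ are independent. The jitter $\xi$ has an unknown law $H$, which is the same for both samples.

We write $g^*(\omega)=\int e^{-i\omega x}g(x)\rmd x$, $\cL g(p)=\int e^{-px}g(x)\rmd x$, $\cL H(p)=\E e^{-p\xi}$ and $g*H(x)=\E g(x-\xi)$. Functions on $[0,\infty)$ are extended by $0$.

Let $\Lambda_j(t)=(1-e^{-\mu_jt})/\mu_j$. The minimum in (\ref{model}) has cdf $\Lambda_j(F)/\Lambda_j(1)$. Put
\begin{equation}\label{UV}
U=\Lambda_1(F),\qquad V=\frac{2}{\mu_2-\mu_1}\big(\Lambda_1(F)-\Lambda_2(F)\big).
\end{equation}
Knowing the laws of $Z^{(1)}$ and $Z^{(2)}$ amounts to knowing $U*H$ and $V*H$. Moreover $V=\Theta(U)$ for a known smooth function $\Theta$ on $[0,\Lambda_1(1)]$. Since
$\Theta'(\Lambda_1(t))=2(1-e^{-(\mu_2-\mu_1)t})/(\mu_2-\mu_1)$,
this function is strictly increasing and convex, and $\Theta(t)=t^2+O(t^3)$.

The jitter cancels in the ratio of the transforms of $V*H$ and $U*H$. This is the cross-relation of multichannel blind identification \citep{XLTK}. If the ratio is the transform of a function $k$, then $k$ is determined by the observed laws and $U$ solves
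\begin{equation}\label{volterra}
\Theta(U)=k*U .
\end{equation}

\noindent{\bf Main example.} If the intensity is doubled, $\mu_2=2\mu_1$, then $\Theta(t)=t^2$ and (\ref{volterra}) reads $U^2=k*U$.

\subsection{Identifiability}
We say that a function $G$ vanishing on $(-\infty,0]$ has a \textit{power onset of order $\alpha>0$ with $q$ derivatives} if, for some $c,\epsilon>0$ and all small $x>0$,
\begin{equation}\label{onset}
G(x)=x^\alpha(c+r(x)),\qquad r^{(j)}(x)=O(x^{\epsilon-j}),\quad 0\leq j\leq q .
\end{equation}
The last derivative may be taken in the weak sense. The Gamma, exponential, Pareto and Weibull cdfs used by \cite{CR} have this property for every $q$, and so do their convolutions with the noise densities of that paper. Away from $0$ the condition says nothing, so atoms, gaps and heavy tails are allowed.

\begin{thm}\label{thmid}
Assume that $F$ has a power onset of order $\alpha$ with $\lceil\alpha\rceil+1$ derivatives. Let $\tilde F$ be any cdf whose support is bounded below, and let $H,\tilde H$ be any probability laws on $\R$. If $(F,H)$ and $(\tilde F,\tilde H)$ give the same law to $Z^{(1)}$ and the same law to $Z^{(2)}$, then there is $t\in\R$ such that $\tilde F=F(\cdot-t)$ and $\tilde H$ is the law of $\xi-t$. The law of $Y_1$ is then determined up to the same shift.
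\end{thm}

The shift is only the choice of a time origin, which we fix by letting the support of $F$ start at $0$. The theorem is a case of the following statement.

\begin{prop}\label{propid}
Let $\Psi_1,\Psi_2\in C^\infty[0,1]$ be strictly increasing, with $\Psi_2\circ\Psi_1^{-1}$ convex and $\Psi_i(t)\sim c_it^{m_i}$ as $t\to0$, where $c_i>0$ and $1\leq m_1<m_2$ are integers. Assume that $F$ has a power onset of order $\alpha$ with $\lceil m_1\alpha\rceil+1$ derivatives, and let $\tilde F,H,\tilde H$ be as above. If $\Psi_i(F)*H=\Psi_i(\tilde F)*\tilde H$ for $i=1,2$, then there is $t$ such that $\tilde F=F(\cdot-t)$ and $\tilde H$ is the law of $\xi-t$.
\end{prop}

\begin{rem}{\rm
The choice $\Psi_i(t)=t^{m_i}$ gives the highest of $m_i$ bids, as in \cite{KY}. The choice $\Psi_i(t)=(m_i+1)t^{m_i}-m_it^{m_i+1}$ gives the second highest of $m_i+1$ bids, which is the price in an English auction. Comparison arguments for equations like (\ref{volterra}) with a positive kernel are classical, see e.g.\ \cite{BO}. Our kernel need not be positive, and the proof uses it only on a short initial interval.}
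\end{rem}

One intensity is not enough, even for smooth densities: the hypotheses constructed in Section \ref{prooflow} all give the same law to $Z^{(1)}$. Also, no choice of intensities can separate $Y_k$ from an unknown $\eta_k$, since the data depend on them only through $F$. Finally, some condition on the left tail of $F$ is needed, even with many intensities.

\begin{prop}\label{counter}
Let $\mu>0$ and $J\geq2$. There are two cdfs $F_\pm$ with smooth positive densities on $\R$, which are not translates of each other, and two laws $H_\pm$ with nonvanishing characteristic functions, such that $(F_+,H_+)$ and $(F_-,H_-)$ give the same law to the observation (\ref{model}) at each of the intensities $\mu,2\mu,\dots,J\mu$.
\end{prop}

We do not know whether (\ref{onset}) can be dropped for distributions on a half-line.

\section{Nonparametric Estimator of the Lifetime Density}\label{estim}

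\subsection{Assumptions and stability inequality}
From now on $\xi\geq0$, and $\eta_k$ is a sum of $d\geq0$ independent exponential variables with known rates $\nu_1,\dots,\nu_d$. The value $d=0$ means that the jitter is the only error. The values $d=1$ and $d=2$ cover the two noise laws simulated in \cite{CR}. With $D=\rmd/\rmd x$, the density $f$ of $Y_1$ is
\begin{equation}\label{fF}
f=\cP(D)F',\qquad \cP(p)=\prod_{i=1}^d(1+p/\nu_i).
\end{equation}
We set $\alpha=d+1$.

For $s>0$ and $\ell=\lceil s\rceil-1$, the norm of $g$ in $C^s$ is the sum of $\|g^{(j)}\|_\infty$, $0\leq j\leq\ell$, and of the H\"older constant of order $s-\ell$ of $g^{(\ell)}$. Thus $C^1$ denotes the bounded Lipschitz functions, and we let $C^0=\mathbb L^\infty$. For $s\geq1$ define
$$\cF(s,L)=\{f\text{ density on }[0,\infty):\ \|f\|_{C^s[0,\infty)}\leq L,\ f(0)\geq1/L\}\subset\cF(1,L).$$
The jump at the origin is the usual shape of a decay curve. For fixed $T>0$ and $0\leq\beta<1$, the loss is measured by
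$$\|g\|_\beta^2=\int_0^Tg^2(x)\,x^\beta\rmd x .$$
The value $\beta=0$ gives the MISE, and $\beta>0$ gives less weight to the origin.

If $f\in\cF(s,L)$, then $U$ is bounded in $C^{s+\alpha}$ and its derivatives of order less than $\alpha$ vanish at $0$. The function $w=U^{(\alpha)}$ satisfies $w(0)=\nu_1\cdots\nu_df(0)$. Hence there is a unique continuous $K$ such that
\begin{equation}\label{defK}
w(0)K+w'*K=V^{(\alpha)},\qquad\text{or equivalently}\qquad U'*K=V .
\end{equation}
Its derivative $k=K'$ is the kernel in (\ref{volterra}). Let $\sigma_0<\infty$ be the supremum of $\|w'\|_\infty/w(0)$ over $\cF(1,L)$. We fix $\sigma>\sigma_0$ and define
$$\kappa_f(x)=e^{-\sigma x}x^{-\alpha}K(x).$$

\begin{prop}\label{stab}
{\rm(i)} For $s\geq1$, the quantities $\|\kappa_f\|_{C^s[0,\infty)}$ and $\int_0^\infty e^{-\sigma x}|k(x)|\rmd x$ are bounded over $f\in\cF(s,L)$.\\
{\rm(ii)} There is a constant $C$ such that for all $f,\tilde f\in\cF(1,L)$,
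\begin{equation}\label{lip}
\|\tilde f-f\|_\beta\leq C\|\kappa_{\tilde f}-\kappa_f\|_\beta .
\end{equation}
\end{prop}

Inequality (\ref{lip}) is global: the two densities need not be close. It shows that solving the nonlinear equation costs no derivative. The only price is the division by $x^\alpha$, which reflects the fact that very early photons hardly suffer from pile-up.

\subsection{Estimation procedure}
Write $p=\sigma+i\omega$, $A(\omega)=\cL U'(p)\cL H(p)$ and $B(\omega)=\cL V'(p)\cL H(p)$. By (\ref{UV}) these functions have the unbiased estimators
$$\hat A=\hat A_1,\qquad \hat B=\frac{2(\hat A_1-\hat A_2)}{\mu_2-\mu_1},\qquad\text{where}\quad \hat A_j(\omega)=\frac{\Lambda_j(1)}n\sum_{l=1}^ne^{-pZ^{(j)}_l}.$$
By (\ref{defK}), the Fourier transform of $x^\alpha\kappa_f(x)$ equals $B/(pA)$ wherever $A\neq0$.

We recover $\kappa_f$ by a local polynomial method with a band-limited window. Fix an integer $r\geq s$ and a nonzero Schwartz function $W\geq0$ with $W^*$ supported in $[-1,1]$. For $x\in[0,T]$ and $0<h\leq1$, let
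$$\psi_{x,h}(y)=\frac1{h(x+h)^\alpha}\,(P_{x,h}W)\Big(\frac{y-x}h\Big),\qquad y\in\R,$$
where $P_{x,h}$ is the polynomial of degree at most $r$ such that
\begin{equation}\label{reprod}
\int_0^\infty\psi_{x,h}(y)y^\alpha Q(y)\rmd y=Q(x)\quad\text{for all polynomials $Q$ of degree at most $r$.}
\end{equation}
Define
$$\hat\kappa_h(x)=\frac1{2\pi}\int_{-1/h}^{1/h}\psi_{x,h}^*(-\omega)\frac{\hat B(\omega)}{p\hat A(\omega)}\rmd\omega ,$$
with $\hat\kappa_h=0$ if $\hat A$ vanishes somewhere on $[-1/h,1/h]$.

Given a bandwidth function $h(\cdot)$, put $\hat\kappa(x)=\hat\kappa_{h(x)}(x)$. The estimator of $f$ is an element $\hat f$ of $\cF(1,L)$ such that
\begin{equation}\label{fhat}
\|\kappa_{\hat f}-\hat\kappa\|_\beta\leq\inf_{g\in\cF(1,L)}\|\kappa_g-\hat\kappa\|_\beta+\frac1n .
\end{equation}
To make it measurable, we take the first suitable term of a fixed sequence whose images $\kappa_g$ are dense. By (\ref{lip}),
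\begin{equation}\label{transfer}
\|\hat f-f\|_\beta\leq C\big(\|\hat\kappa-\kappa_f\|_\beta+1/n\big).
\end{equation}

\subsection{Rates of convergence on H\"older classes}
For $\gamma,c_0>0$, let $\cJ(\gamma,c_0)$ be the set of laws $H$ on $[0,\infty)$ such that
$$|\cL H(p)|\geq c_0|p|^{-\gamma}\qquad\text{for }\mathrm{Re}\,p=\sigma .$$
This is the lower half of the ordinary smoothness condition, placed on a vertical line in the spirit of \cite{BG}. It holds for Gamma laws and sums of exponential variables, with or without a delay. It also holds for uniform laws, although their characteristic functions have zeros. Set
$$\rho=\frac{2s}{2s+2\gamma+2d+1},\qquad h_0=n^{-\frac1{2s+2\gamma+4d+3}},$$
\begin{equation}\label{band}
h(x)=\big(n\,(x\vee h_0)^{2\alpha}\big)^{-\frac1{2s+2\gamma+2d+1}},
\end{equation}
and
$$R_n=\begin{cases}
n^{-\rho}&\text{if }2\alpha\rho<1+\beta,\\
n^{-\rho}\ln n&\text{if }2\alpha\rho=1+\beta,\\
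n^{-\frac{2s+1+\beta}{2s+2\gamma+4d+3}}&\text{if }2\alpha\rho>1+\beta .
\end{cases}$$

\begin{thm}\label{thmrate}
Let $s>1$, $\gamma>0$ and $0\leq\beta<1$. The following bounds hold for $n$ large, with positive constants $c,C$ that do not depend on $n$.\\
{\rm(i)} The estimator (\ref{fhat}) with bandwidth (\ref{band}) satisfies
$$\sup_{f\in\cF(s,L),\,H\in\cJ(\gamma,c_0)}\E\|\hat f-f\|_\beta^2\leq CR_n .$$
{\rm(ii)} If $L$ is large enough, and $c_0$ is small enough given $\sigma$ and $\gamma$, then every estimator $\check f$ satisfies
$$\sup_{f\in\cF(s,L),\,H\in\cJ(\gamma,c_0)}\E\|\check f-f\|_\beta^2\geq cR_n .$$
{\rm(iii)} Under the conditions of {\rm(ii)}, let $0<t_0<T$. There is $H_0\in\cJ(\gamma,c_0)$ such that, when $H=H_0$ is known, every estimator satisfies
$$\sup_{f\in\cF(s,L)}\E\int_{t_0}^T(\check f-f)^2\geq cn^{-\rho}.$$
\end{thm}

The rates quoted in the introduction correspond to $d=\beta=0$. If $\alpha\rho<1$, we can choose $\beta<1$ with $2\alpha\rho<1+\beta$. Comparing (i) and (iii) then gives the following.

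\begin{cor}
Under the conditions of Theorem \ref{thmrate}\,{\rm(ii)}, assume that $\alpha\rho<1$, which always holds if $d=0$. Then for every $0<t_0<T$, the minimax MISE on $[t_0,T]$ has the order $n^{-\rho}$ whether or not the jitter law is known.
\end{cor}

\subsection{Adaptive estimator}
The bandwidth (\ref{band}) depends on $s$ and $\gamma$, which are unknown in practice. We replace it by a rule of the type introduced by \cite{GL}. Let $\cH_n=\{2^{-i}:1\leq2^i\leq n\}$ and, for a constant $\lambda$,
$$\Delta(h)=\sup_{|\omega|\leq1/h}\frac1{|pA(\omega)|},\qquad \tau(h)=\lambda\Delta(h)\sqrt{\frac{\ln n}{nh}} .$$
Define $\hat\Delta$ and $\hat\tau$ in the same way from $\hat A$, and put $\hat v_x(h)=(x+h)^{-\alpha}\hat\tau(h)$. Call $h\in\cH_n$ \textit{admissible} if $\hat\tau(h)\leq h$. With $h,h'$ ranging over the admissible values, let
\begin{equation}\label{select}
\hat h(x)=\arg\min_h\big[\hat b_x(h)+2\hat v_x(h)\big],\qquad
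\hat b_x(h)=\max_{h'\leq h}\big(|\hat\kappa_h(x)-\hat\kappa_{h'}(x)|-2\hat v_x(h')\big)_+ .
\end{equation}
Ties are broken in favor of the largest $h$. Let $\bar f$ be the estimator (\ref{fhat}) with bandwidth $\hat h$, where $\hat\kappa=0$ if no value is admissible.

\begin{thm}\label{thmadapt}
Let $1<s\leq r$ and let $\lambda$ exceed a constant that depends on neither $s$ nor $H$. For all $n\geq 2$, all $f\in\cF(s,L)$ and every law $H$ on $[0,\infty)$,
$$\E\|\bar f-f\|_\beta^2\leq C\int_0^T\inf_{h\in\cH_n:\ \tau(h)\leq h/2}\Big(h^{2s}+\frac{\tau^2(h)}{(x+h)^{2\alpha}}\Big)x^\beta\rmd x+\frac Cn ,$$
where $C$ does not depend on $n$, $f$ or $H$. In particular, for all $\gamma,c_0>0$, the risk of $\bar f$ over $\cF(s,L)\times\cJ(\gamma,c_0)$ is $O(R_{n/\ln n})$.
\end{thm}

The estimator $\bar f$ uses the bounds $L$ and $r$ on the target density, but no quantity related to the jitter law.

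\section{Proofs}\label{proofs}
The letters $c,C$ denote positive constants that may change from line to line. From Section \ref{proofstab} on, they are uniform over the classes under consideration.

\subsection{Proof of Proposition \ref{propid} and Theorem \ref{thmid}.}
After a shift we may assume that the support of $\tilde F$ starts at $0$. Write $U=\Psi_1(F)$, $V=\Psi_2(F)=\Theta(U)$ with $\Theta=\Psi_2\circ\Psi_1^{-1}$, and define $\tilde U,\tilde V$ likewise. All four functions are positive on $(0,\infty)$.

\medskip
\noindent{\it Step 1: removal of the jitter.} We use the following fact. If a finite signed measure is carried by $[0,\infty)$ and its Fourier transform vanishes on an interval, then it is zero. Indeed, its Laplace transform extends analytically across that interval by reflection, and vanishes there.

Let $\varphi_U$ denote the Fourier transform of $\rmd U$, and so on. By assumption $\varphi_U\varphi_H=\varphi_{\tilde U}\varphi_{\tilde H}$ and $\varphi_V\varphi_H=\varphi_{\tilde V}\varphi_{\tilde H}$. Hence $\varphi_H(\varphi_U\varphi_{\tilde V}-\varphi_V\varphi_{\tilde U})=0$. As $\varphi_H\neq0$ near the origin, the fact gives $\rmd U*\rmd\tilde V=\rmd V*\rmd\tilde U$. Integrating twice, we get
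\begin{equation}\label{cross}
U*\tilde V=V*\tilde U .
\end{equation}

\noindent{\it Step 2: a positive kernel near $0$.} Let $q=\lceil m_1\alpha\rceil+1$, $\theta=\lceil m_1\alpha\rceil-m_1\alpha$ and $a=(m_2-m_1)\alpha>0$. Since $\Psi_i(t)/t^{m_i}$ is smooth, $U$ and $V$ have power onsets of orders $m_1\alpha$ and $m_2\alpha$ with $q$ derivatives. Let $I^0$ be the identity and, for $\theta>0$,
$$I^\theta g(x)=\frac{x^\theta}{\Gamma(\theta)}\int_0^1(1-t)^{\theta-1}g(tx)\rmd t$$
be the fractional integral. It is an injective convolution operator. Differentiation under the integral sign shows that it preserves (\ref{onset}) and raises the order by $\theta$. Therefore $w=(I^\theta U)^{(q-1)}$ and $z=(I^\theta V)^{(q)}$ satisfy, for some $\epsilon,w_0,z_0>0$,
$$w(0+)=w_0,\qquad w'(x)=O(x^{\epsilon-1}),\qquad z(x)=z_0x^{a-1}(1+O(x^\epsilon)),$$
and all the lower derivatives of $I^\theta U$ and $I^\theta V$ vanish at $0$. For $x_1$ small and $g\in\mathbb L^1[0,x_1]$, it follows that
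\begin{equation}\label{second}
D^qI^\theta(U*g)=w_0g+w'*g\quad\text{on }[0,x_1].
\end{equation}
If $\int_0^{x_1}|w'|<w_0$, this shows that convolution with $U$ is injective on $\mathbb L^1[0,x_1]$.

The bound $|g|\leq x^{a-1}$ implies $|w'*g|\leq Cx^{a-1+\epsilon}$. So, after decreasing $x_1$, a Neumann series gives a solution $k$ of $w_0k+w'*k=z$ with $k(x)=(z_0/w_0)x^{a-1}(1+O(x^\epsilon))$. We may assume that $k>0$ on $(0,x_1]$. By (\ref{second}), $V=k*U$ on $[0,x_1]$.

\medskip
\noindent{\it Step 3: $\tilde U=U$ on $[0,x_1)$.} By (\ref{cross}), $U*(\tilde V-k*\tilde U)=0$ on $[0,x_1]$. By injectivity and right continuity, $\Theta(\tilde U)=k*\tilde U$ on $[0,x_1)$. In particular $\tilde U$ is continuous there.

Let $0<t<x_1$. On $(0,t]$ we have $\tilde U>0=U(\cdot-t)$. Suppose that there is a first point $x\in(t,x_1)$ where $\tilde U(x)=U(x-t)$. As $k>0$,
$$\Theta(\tilde U(x))=\int_0^xk(x-y)\tilde U(y)\rmd y>\int_0^xk(x-y)U(y-t)\rmd y=\Theta(U(x-t)),$$
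which is a contradiction. Letting $t\to0$ gives $\tilde U\geq U$ on $[0,x_1)$. The same argument applies with $U$ and $\tilde U$ exchanged.

\medskip
\noindent{\it Step 4: continuation.} Let $\delta=\tilde U-U$ and $x_2=\sup\{x:\delta=0\text{ on }[0,x)\}\geq x_1$. Suppose that $x_2<\infty$. By (\ref{cross}), $U*(\tilde V-V)=V*\delta$. Both $\delta$ and $\tilde V-V$ vanish to the left of $x_2$. So on $[x_2,x_2+x_1]$ this identity involves the factors $U$ and $V$ only through their values on $[0,x_1]$. Step 2 then gives $\tilde V-V=k*\delta$ almost everywhere on $[x_2,x_2+x_1]$.

On this interval $U$ and $\tilde U$ are at least $U(x_1)$. By convexity, $|\tilde V-V|\geq m|\delta|$ with $m=\Theta(U(x_1))/U(x_1)>0$. Choose $t\in(0,x_1)$ with $\int_0^tk\leq m/2$. Then the essential supremum of $|\delta|$ on $[x_2,x_2+t]$ is at most half of itself, so it is zero. By right continuity this contradicts the definition of $x_2$.

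Thus $\tilde F=F$. By the fact in Step 1, $\varphi_U\neq0$ on a dense set, so $\tilde H=H$. This proves the proposition. Theorem \ref{thmid} is the case (\ref{UV}), where $m_1=1$ and $m_2=2$. Its last assertion holds because the characteristic function of $\eta_1\geq0$ is also nonzero on a dense set. $\Box$

\subsection{Proof of Proposition \ref{counter}.}
Let $W$ be as in Section \ref{estim}, and let $g$ be the probability density proportional to $W*(1+x^2)^{-1}$. Then $g\geq c/(1+x^2)$ and $g^*$ is supported in $[-1,1]$. Put
$$S_0(x)=1-(1-e^{-\mu})\int_{-\infty}^xg,\qquad S_\pm(x)=S_0(x)\pm\eps W(x)\cos(4Jx).$$
For small $\eps$, the functions $S_\pm$ have negative derivatives and go from $1$ to $e^{-\mu}$. So $F_\pm=-\mu^{-1}\ln S_\pm$ are cdfs with smooth positive densities. If they were translates, comparing the frequencies in $[-1,1]$ would force the shift to be $0$, which is impossible. At intensity $j\mu$ the minimum has cdf $(1-S_\pm^j)/(1-e^{-j\mu})$.

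For $j\leq J$, the binomial formula gives $S_\pm^j=\sum_{|l|\leq j}(\pm1)^lc_{j,l}$, where $c_{j,l}$ is bounded and has its spectrum in $I_l=[4Jl-J,4Jl+J]$. Take a smooth, odd, compactly supported function $\vartheta$ such that, for $|l|\leq J$, it equals $0$ near $I_l$ if $l$ is even and $\pi\,\mathrm{sign}(l)$ near $I_l$ if $l$ is odd. Let $\zeta$ be the real Schwartz function with $\zeta^*=e^{i\vartheta}-1$. Then $S_-^j=S_+^j+\zeta*S_+^j$ for all $j\leq J$.

Let $H_-$ have the Cauchy density $g_R(x)=R/(\pi(R^2+x^2))$, with $R\geq1$. The transform $\zeta^*(\omega)e^{-R|\omega|}$ of $\zeta*g_R$ is smooth, compactly supported and zero on $[-1,1]$. Hence $\int\zeta*g_R=0$ and $|\zeta*g_R|\leq CR^2e^{-R}/(1+x^2)$. For $R$ large, $g_R+\zeta*g_R$ is thus the density of a law $H_+$, whose Fourier transform $e^{i\vartheta(\omega)-R|\omega|}$ has no zero. Finally $S_+^j*H_+=S_-^j*H_-$ for $j\leq J$. $\Box$

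\subsection{Proof of Proposition \ref{stab}.}\label{proofstab}
We use the chain rule in the form
\begin{equation}\label{faa}
V^{(j)}=\Theta'(U)U^{(j)}+\sum_{l\geq2}\ \sum_{j_1+\dots+j_l=j,\ j_i\geq1}c_{j_1,\dots,j_l}\,\Theta^{(l)}(U)U^{(j_1)}\cdots U^{(j_l)},\qquad1\leq j\leq\alpha .
\end{equation}

\noindent{\it Part (i).} By Taylor's formula with integral remainder, $U^{(j)}/x^{\alpha-j}$ is bounded in $C^s$ for $0\leq j\leq\alpha$. Also $\Theta'(t)/t$ is smooth. So (\ref{faa}) shows that $v=V^{(\alpha)}/x^\alpha$ is bounded in $C^s[0,2]$. It is bounded in $C^s[1,\infty)$ as well, because $V$ is bounded in $C^{s+\alpha}$.

Let $R$ solve $w(0)R+w'*R=-w'$. Gronwall's lemma gives $|R(x)|\leq\sigma_0e^{\sigma_0x}$. On a bounded interval, if $g\in C^t$ and $R\in C^{(t-1)_+}$, then $g*R\in C^t$. This is immediate for $t\leq1$, and follows by induction from $(g*R)'=g(0)R+g'*R$ for $t>1$. Applying it repeatedly with $g=w'\in C^{s-1}$, we get
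$$\|R\|_{C^{s-1}[0,X]}\leq CX^Ce^{\sigma_0X},\qquad X\geq1 .$$
By (\ref{defK}), $w(0)K=V^{(\alpha)}+R*V^{(\alpha)}$. Hence $w(0)x^{-\alpha}K=v+\Phi$ with $\Phi=x^{-\alpha}(R*V^{(\alpha)})$ and $\Phi(0)=0$. Since $V^{(\alpha)}(0)=0$, the derivative of the convolution can be put on $V^{(\alpha)}$, which gives
$$\Phi'(x)=\int_0^1\big[\alpha t^{\alpha-1}(1-t)v(tx)+xt^\alpha v'(tx)\big]R((1-t)x)\rmd t .$$
Each factor is in $C^{s-1}$ as a function of $x$, uniformly in $t$. Thus $\|x^{-\alpha}K\|_{C^s[0,X]}\leq CX^Ce^{\sigma_0X}$. As $\sigma>\sigma_0$, both claims follow.

\medskip
\noindent{\it Part (ii).} We work on $[0,T]$. Let $a=w(0)/\alpha!$ and $\tilde a=\tilde w(0)/\alpha!$. By symmetry we may assume $\tilde a\geq a$. Put
$$\delta=\tilde U-U,\qquad e_j=|\delta^{(j)}|/x^{\alpha-j}\quad(0\leq j\leq\alpha),\qquad g=|\kappa_{\tilde f}-\kappa_f| .$$
The functions $e_j$ are bounded and $|\tilde K-K|\leq Cx^\alpha g$. We write $Iu(x)=\int_0^xu$ and $\cA u(x)=x^{-1}Iu(x)$. By (\ref{defK}),
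\begin{equation}\label{diff}
\tilde V-V=k*\delta+(\tilde K-K)*\tilde U' .
\end{equation}

We have $U=ax^\alpha+O(x^{\alpha+1})$ and, by part (i), $k=k_0x^{\alpha-1}+O(x^\alpha)$ for some $k_0$. Comparing the leading terms of $V=k*U$ gives
$$k_0=\frac a{\mathrm B(\alpha,\alpha+1)}=\frac{2a}{\mathrm B(\alpha,\alpha)},$$
where $\mathrm B$ is the Beta function. Next, $\tilde V-V=m\delta$ with
$m=\int_0^1\Theta'(U+t\delta)\rmd t=(a+\tilde a)x^\alpha+O(x^{\alpha+1})$.
As $U$ and $\tilde U$ are nondecreasing, they are at least $cx^\alpha$ on all of $[0,T]$, and so is $m$. Since $\tilde a\geq a$, it follows that $2ax^\alpha/m\leq1+Cx$. Dividing (\ref{diff}) by $mx^\alpha$, we obtain
\begin{equation}\label{e0}
e_0(x)\leq\frac1{\mathrm B(\alpha,\alpha)}\int_0^1(1-t)^{\alpha-1}t^\alpha e_0(tx)\rmd t+C\,Ie_0(x)+C\cA g(x).
\end{equation}

Now differentiate (\ref{diff}) $j$ times, where $1\leq j\leq\alpha$. By (\ref{faa}), the left-hand side becomes
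$\Theta'(\tilde U)\delta^{(j)}+O(x^{2\alpha-j}\sum_{i<j}e_i)$,
and $\Theta'(\tilde U)\geq cx^\alpha$. On the right-hand side,
$$(k*\delta)^{(j)}=k_0(\alpha-1)!\,I^{\alpha-j}\delta+(k-k_0x^{\alpha-1})*\delta^{(j)}=O\big(x^{2\alpha-j}(e_0+\cA e_0+Ie_j)\big).$$
The last term of (\ref{diff}) gives $(\tilde K-K)*\tilde U^{(j+1)}$ if $j<\alpha$, and $\tilde w(0)(\tilde K-K)+(\tilde K-K)*\tilde w'$ if $j=\alpha$. Both are $O(x^{2\alpha-j}(g+\cA g))$. Therefore
\begin{equation}\label{ej}
e_j\leq C\Big(\sum_{i<j}e_i+\cA e_0+g+\cA g+Ie_j\Big).
\end{equation}

For $M>0$, consider the equivalent norm $|u|_M=\|e^{-Mx}u\|_\beta$. A change of variables gives $|u(t\,\cdot)|_M\leq t^{-(1+\beta)/2}|u|_M$ for $0<t\leq1$. Since $\beta<1$, the operator $\cA$ is bounded, and the first operator on the right of (\ref{e0}) has norm at most
$$\frac{\mathrm B(\alpha,\alpha+(1-\beta)/2)}{\mathrm B(\alpha,\alpha)}<1 .$$
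Moreover $Iu(x)=x\int_0^1u(tx)\rmd t$ and $xe^{-M(1-t)x}\leq T\wedge(M(1-t))^{-1}$. So the norm of $I$ is at most $\int_0^1[T\wedge(M(1-t))^{-1}]t^{-(1+\beta)/2}\rmd t$, which tends to $0$ as $M\to\infty$.

For $M$ large, (\ref{e0}) thus gives $|e_0|_M\leq C|g|_M$. By (\ref{ej}) and induction, $|e_j|_M\leq C|g|_M$ for all $j\leq\alpha$. Finally $F=\Lambda_1^{-1}(U)$, where $\Lambda_1^{-1}$ is smooth on $[0,\Lambda_1(1)]$. So (\ref{fF}) gives $|\tilde f-f|\leq C\sum_{j\leq\alpha}e_j$, and (\ref{lip}) follows. $\Box$

\subsection{Proof of Theorem \ref{thmrate} (i).}
As the observations are nonnegative, $e^{-pZ}$ is bounded by $1$ and is $\sigma^{-1}$-Lipschitz in $\omega$. Hoeffding's inequality on a grid of mesh $1/n$ shows that, for a suitable $C_0$, the event
$$\Omega_n=\Big\{\sup_{|\omega|\leq n}\big(|\hat A-A|+|\hat B-B|\big)\leq C_0\sqrt{\ln n/n}\Big\}$$
satisfies $\PP(\Omega_n^c)\leq C/n$. The estimators are bounded by $L$, so $\Omega_n^c$ contributes at most $C/n$ to the risk.

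\begin{lem}\label{dec}
Let $f\in\cF(s,L)$, $x\in[0,T]$, $1/n\leq h\leq1$ and $\Delta=\Delta(h)<\infty$. If $\Omega_n$ holds and $|\hat A|\geq|A|/2$ on $[-1/h,1/h]$, then
$$|\hat\kappa_h(x)-\kappa_f(x)|\leq C'h^s+(x+h)^{-\alpha}\Big(|S_{x,h}|+C\frac{\Delta^2\ln n}{nh^2}\Big).$$
Here $S_{x,h}$ is a sum of two centered means of $n$ i.i.d.\ variables, which are bounded by $C\Delta/h$ and have variance at most $C\Delta^2/h$. The constants do not depend on $H$, and $C$ does not depend on $s$.
\end{lem}

\noindent{\it Proof of Lemma \ref{dec}.} In the variable $t=(y-x)/h$, condition (\ref{reprod}) is a linear system for the coefficients of $P_{x,h}$, with right-hand side $(1,0,\dots,0)$ and matrix
$$\Big(\int_{-x/h}^\infty t^{i+j}\Big(\frac{x+ht}{x+h}\Big)^\alpha W(t)\rmd t\Big)_{0\leq i,j\leq r}.$$
This matrix dominates $(\int_1^\infty t^{i+j}W(t)\rmd t)_{i,j}$, which is positive definite because $W$ is analytic and nonzero. So $P_{x,h}$ exists and has uniformly bounded coefficients. Hence $\psi_{x,h}^*$ is supported in $[-1/h,1/h]$ and bounded by $C(x+h)^{-\alpha}$. By Parseval's formula, (\ref{reprod}), a Taylor expansion at $x$ and Proposition \ref{stab} (i),
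$$\frac1{2\pi}\int\psi_{x,h}^*(-\omega)\frac B{pA}\rmd\omega=\int_0^\infty\psi_{x,h}(y)y^\alpha\kappa_f(y)\rmd y=\kappa_f(x)+O(h^s).$$

The ratio $B/A=\cL k(p)$ is bounded, again by Proposition \ref{stab} (i). With $G=(\hat B-B)-(B/A)(\hat A-A)$, we have
$$\frac{\hat B}{p\hat A}-\frac B{pA}=\frac G{pA}-\frac{G(\hat A-A)}{pA\hat A}.$$
The last term is at most $C|p|\Delta^2\ln n/n$ in modulus. Integrating it over $[-1/h,1/h]$ against $\psi_{x,h}^*$ gives the stated remainder. The term $G/(pA)$ gives $(x+h)^{-\alpha}S_{x,h}$, where $S_{x,h}$ is the sum over $j=1,2$ of the centered empirical means of
$$g_j(Z^{(j)}),\qquad g_j(z)=e^{-\sigma z}\int_{-1/h}^{1/h}e^{-i\omega z}c_j(\omega)\rmd\omega ,$$
for deterministic functions $c_j$ with $|c_j|\leq C\Delta$. Thus $|g_j|\leq C\Delta/h$ on $[0,\infty)$. The density of $Z^{(j)}$ is bounded by $C\|f\|_\infty$, so Parseval's formula gives $\E|g_j(Z^{(j)})|^2\leq C\Delta^2/h$. $\Box$

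\medskip
We return to the theorem. Since $p^\alpha\cL U'(p)=w(0)+\cL w'(p)$ and $|\cL w'(p)|\leq w(0)\sigma_0/\sigma$, we have for $H\in\cJ(\gamma,c_0)$
\begin{equation}\label{delta}
|A(\omega)|\geq c|p|^{-\alpha-\gamma},\qquad\Delta(h)\leq Ch^{-\gamma-d}.
\end{equation}
Take $h=h(x)$ from (\ref{band}). Then $cn^{-1/(2s+2\gamma+2d+1)}\leq h\leq h_0$ and $x+h\geq x\vee h_0$. As $2(\alpha+\gamma)<2s+2\gamma+2d+1$, the condition $|\hat A|\geq|A|/2$ of the lemma holds on $\Omega_n$ for all $x$ when $n$ is large. By (\ref{band}) and (\ref{delta}), $\Delta^2/(nh)\leq C(x+h)^{2\alpha}h^{2s}$. So the term with $S_{x,h}$ has second moment at most $Ch^{2s}$. The remainder is at most $Ch^{2s-1}\ln n\leq Ch^s$, because $s>1$. By (\ref{transfer}),
$$\E\|\hat f-f\|_\beta^2\leq C\int_0^Th(x)^{2s}x^\beta\rmd x+\frac Cn\leq Ch_0^{2s+1+\beta}+Cn^{-\rho}\int_{h_0}^Tx^{\beta-2\alpha\rho}\rmd x+\frac Cn .$$
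Since $n^{-\rho}h_0^{-2\alpha\rho}=h_0^{2s}$, this is at most $CR_n$. $\Box$

\subsection{Proof of Theorem \ref{thmrate} (ii) and (iii).}\label{prooflow}
We perturb $U$, and change the jitter so that the law of the first sample stays exactly the same. The second sample then detects a perturbation located at $x$ only with a factor $x^\alpha$.

\medskip
\noindent{\it Step 1: the central pair.} Let $0<\theta<\min(1,\nu_1,\dots,\nu_d)/2$ and $\cQ(p)=(1+p/\theta)\cP(p)/\Lambda_1(1)$. Define $U_0$ by $U_0(0)=0$ and $\cL U_0'=1/\cQ$. Put $F_0=\Lambda_1^{-1}(U_0)$, $f_0=\cP(D)F_0'$ and $V_0=\Theta(U_0)$.

The derivatives of $U_0$ of orders $1,\dots,\alpha$ are $O(\theta e^{-\theta x})$, uniformly in $\theta$. The chain rule gives
$$f_0=\frac{\Lambda_1(1)\theta e^{-\theta x}}{1-\mu_1U_0}+O(\theta^2e^{-\theta x}).$$
We fix $\theta$ so small that $f_0\geq ce^{-\theta x}$. Since $F_0(\infty)=1$ and $F_0^{(j)}(0)=0$ for $j\leq d$, the function $f_0$ is a density and $F_0$ is the corresponding cdf of $X_1$. For $L$ large, $f_0\in\cF(s,L/2)$.

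Let $g_a$ be the Gamma density with shape $a$ and rate $1$, and $\gamma'=2\gamma+\alpha$. Let $H_0$ have the density $\pi_0g_\gamma(\cdot-1)+(1-\pi_0)g_{\gamma'}$, where $\pi_0<1$ and $\pi_0e^{-\sigma}\geq2(1-\pi_0)$. On the line $\mathrm{Re}\,p=\sigma$, the transform of the first component is at least twice that of the second in modulus. So $H_0\in\cJ(\gamma,2c_0)$ for $c_0$ small. The second component ensures that
\begin{equation}\label{low}
U_0'*H_0(x)\geq c\,(x\wedge1)^{\alpha+\gamma'-1}e^{-\theta x},\qquad x>0 .
\end{equation}

\noindent{\it Step 2: the hypotheses.} Consider cells $[x_i,x_i+h_i]\subset[0,T]$ with disjoint interiors, such that $\max_ih_i\to0$ as $n\to\infty$ and
\begin{equation}\label{cells}
h_i\leq x_i,\qquad nx_i^{2\alpha}h_i^{2s+2\gamma+2d+1}\leq C,\qquad\sum_jx_j^\alpha h_j^s\leq C\min_ix_i^\alpha .
\end{equation}
Because $\Theta$ is nonlinear, we need a bump all of whose odd powers have vanishing moments. The Prouhet--Thue--Morse signs provide one. Fix an integer $M\geq\gamma'+\alpha$, and define $\varsigma_l\in\{\pm1\}$ by $\sum_{l<2^M}\varsigma_lz^l=\prod_{m<M}(1-z^{2^m})$. For a nonzero $\chi\in C_c^\infty(0,1)$, let
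$$\phi(t)=\sum_{l<2^M}\varsigma_l\chi(2^Mt-l),\qquad\delta_i(x)=\eps h_i^{s+\alpha}\phi\Big(\frac{x-x_i}{h_i}\Big).$$
For signs $b=(b_i)$, put $U_b=U_0+\sum_ib_i\delta_i$, and define $F_b,f_b,V_b$ as in Step 1. Then $\|U_b-U_0\|_{C^{s+\alpha}}\leq C\eps$. So $f_b-f_0$ has $C^s$ norm at most $C\eps$. It is supported in the cells and has integral zero. Hence $f_b\in\cF(s,L)$ for $\eps$ small.

Let $\zeta_b=\cQ(D)(U_b-U_0)'$, so that $\cL U_b'=(1+\cL\zeta_b)\cL U_0'$. The function $\zeta_b$ is supported in $[0,T]$, has integral zero, and is bounded by $C\eps$ because $s\geq1$. For $\eps$ small, $\int e^{2x}|\zeta_b|\leq1/2$. The series $\bar\zeta_b=\sum_{m\geq1}(-\zeta_b)^{*m}$ then has integral zero and satisfies $|\bar\zeta_b|\leq C\eps e^{-2x}$. Define
$$H_b=H_0+\bar\zeta_b*H_0,\qquad\text{so that}\qquad\cL H_b=\frac{\cL H_0}{1+\cL\zeta_b}.$$
For every $a>0$ we have $\int_0^xg_a(y)e^{-2(x-y)}\rmd y\leq Cg_a(x)$. So $H_b$ is a probability law for $\eps$ small, and it belongs to $\cJ(\gamma,c_0)$. We now fix such an $\eps$.

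By construction $U_b'*H_b=U_0'*H_0$, so the law of $Z^{(1)}$ does not depend on $b$. Since $\Lambda_2(F_b)'\geq cU_b'$, the density of $Z^{(2)}$ is at least $c\,U_0'*H_0$.

\medskip
\noindent{\it Step 3: distance between neighbors.} Let $b,b'$ differ only in that $b_i=-1$ and $b_i'=1$, and write $h=h_i$. Then
$$V_{b'}-V_b=\Gamma_i,\qquad\Gamma_i(x)=\Xi(x,\delta_i(x)),\qquad\Xi(x,t)=\Theta(U_0(x)+t)-\Theta(U_0(x)-t).$$
Let $k_b=\cQ(D)V_b'+\bar\zeta_b*\cQ(D)V_b'$, whose transform is $\cL V_b'/\cL U_b'$. The difference of the two densities of $Z^{(2)}$ is a constant multiple of $V_{b'}'*H_{b'}-V_b'*H_b=E*H_0$, where
$$\cL E=\frac{p\,\cL\Gamma_i-2p\,\cL k_b\,\cL\delta_i}{1+\cL\zeta_{b'}} .$$
The function $E$ is supported in $[x_i,\infty)$ and is $O(e^{-\theta x})$. We estimate $\cL E$ on the line $\mathrm{Re}\,p=-\theta/2$, where $|p|\geq c$ and the denominator is at least $1/2$ in modulus.

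The function $V_0'$ is smooth, is $O(x^{2\alpha-1})$ at $0$, and is $O(e^{-\theta x})$ together with its derivatives. So $|\cL V_0'|\leq C|p|^{-2\alpha}$. On the $j$-th cell, the $m$-th derivative of $V_b-V_0$ is $O(x_j^\alpha h_j^{s+\alpha-m})$. Hence $\cQ(D)(V_b-V_0)'$ has $\mathbb L^1$ norm at most $C\sum_jx_j^\alpha h_j^s$. By (\ref{cells}),
\begin{equation}\label{kb}
|\cL k_b(p)|\leq C(x_i^\alpha+|p|^{-\alpha}).
\end{equation}

Suppose first that $|hp|\leq1$. For a smooth function $g$, the sum $\sum_l\varsigma_lg(y+l2^{-M}h)$ is an iterated difference of order $M$, so it is bounded by $Ch^M\sup|g^{(M)}|$. As $\Xi$ is odd in $t$, the transform $\cL\Gamma_i(p)$ is the integral of such a sum over $y\in[x_i,x_i+2^{-M}h]$, with $g(x)=e^{-px}\Xi(x,t)$ and $t=\delta_i(y)$. On the cell, $|\partial_x^m\Xi(x,t)|\leq C|t|x_i^{(\alpha-m)_+}$, so that $|g^{(M)}|\leq C|t||p|^M(x_i^\alpha+|p|^{-\alpha})$. The same argument with $g(x)=te^{-px}$ applies to $\cL\delta_i$. With (\ref{kb}) and $h\leq x_i$, we get
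$$|p\,\cL\Gamma_i|+|p\,\cL k_b\,\cL\delta_i|\leq Ch^{s+\alpha}|hp|^{M+1}(x_i^\alpha+|p|^{-\alpha})\leq Cx_i^\alpha h^{s+\alpha}|hp|^{\gamma'} .$$
If $|hp|>1$, then $|\cL k_b|\leq Cx_i^\alpha$, and two integrations by parts bound the same quantity by $Cx_i^\alpha h^{s+\alpha}|hp|^{-1}$. Thus
\begin{equation}\label{LE}
|\cL E(p)|\leq Cx_i^\alpha h^{s+\alpha}\min\big(|hp|^{\gamma'},|hp|^{-1}\big).
\end{equation}
By Parseval's formula, for $a\in\{\gamma,\gamma'\}$,
$$\int(E*g_a)^2e^{\theta x}\rmd x\leq Cx_i^{2\alpha}h^{2s+2\alpha+2a-1}.$$
The first component of $E*H_0$ is supported in $[1,\infty)$ and the second in $[h,\infty)$. By (\ref{low}), the $\chi^2$ divergence between the two laws of $Z^{(2)}$ is therefore at most
$$Cx_i^{2\alpha}h^{2s+2\alpha-1}\big(h^{2\gamma}+h^{2\gamma'-(\alpha+\gamma'-1)}\big)\leq Cx_i^{2\alpha}h^{2s+2\gamma+2d+1}\leq C/n .$$
So the $\chi^2$ divergence between the laws of the full data is bounded.

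\medskip
\noindent{\it Step 4: conclusion.} On the $i$-th cell, $f_b$ depends only on $b_i$, and (\ref{fF}) gives $|f_{b'}-f_b|\geq c|\delta_i^{(\alpha)}|-Ch_i^{s+1}$. Thus $\|f_{b'}-f_b\|_\beta^2\geq cx_i^\beta h_i^{2s+1}$ for $n$ large. Two laws with bounded $\chi^2$ divergence have total variation distance bounded away from $1$. Averaging over $b$ and bounding the loss cell by cell, as in Assouad's lemma \citep[Chapter 2]{TSY}, we find that every estimator has maximal risk at least
$$c\sum_ix_i^\beta h_i^{2s+1}.$$
It remains to choose the cells.

If $2\alpha\rho<1+\beta$, take $x_i\in[T/2,T]$ and as many cells as possible of width $n^{-1/(2s+2\gamma+2d+1)}$. Then (\ref{cells}) holds and the bound is $cn^{-\rho}$.

If $2\alpha\rho>1+\beta$, take a single cell with $x_1=h_1=h_0$. Then (\ref{cells}) holds and the bound is $ch_0^{2s+1+\beta}$.

If $2\alpha\rho=1+\beta$, fill each interval $[y/2,y]\subset[n^{-\epsilon},T]$, where $y=2^{-l}T$, with cells of width $(ny^{2\alpha})^{-1/(2s+2\gamma+2d+1)}$. For $\epsilon\leq1/(4\alpha)$, all widths are at most $n^{-c_1}$, with $c_1>0$ independent of $\epsilon$. Hence $\sum_jh_j^s\leq Tn^{-c_1(s-1)}$, and (\ref{cells}) holds for $\epsilon$ small. There are at least $c\ln n$ such intervals, and each contributes $cy^{1+\beta}(ny^{2\alpha})^{-\rho}=cn^{-\rho}$. This proves (ii).

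For (iii), fill $[t_0,T]$ with cells of width $n^{-1/(2s+2\gamma+2d+1)}$, and keep $H=H_0$ under all hypotheses. For $n$ large $U_b'\geq U_0'/2$, so both observed densities are at least $c\,U_0'*H_0$. Their differences between neighbors are linear combinations of $\delta_i'*H_0$ and $\Gamma_i'*H_0$. As $x_i\geq t_0$, the transforms of $\delta_i'$ and $\Gamma_i'$ both satisfy (\ref{LE}). The rest of the argument is unchanged. $\Box$

\subsection{Proof of Theorem \ref{thmadapt}.}
We work on $\Omega_n$. If $h$ is admissible and $|\omega|\leq1/h$, then $|p|\leq(1+\sigma)/h$, so
$$|\hat A(\omega)|\geq\frac h{(1+\sigma)\hat\Delta(h)}\geq\frac\lambda{1+\sigma}\sqrt{\frac{\ln n}n} .$$
For $\lambda$ large this gives $|\hat A|/|A|\in[1/2,2]$ on $[-1/h,1/h]$, and hence $\hat\tau(h)/\tau(h)\in[1/2,2]$. The same argument with $A$ in place of $\hat A$ shows that every $h\in\cH_n$ with $\tau(h)\leq h/2$ is admissible.

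All admissible values thus belong to the deterministic set $\{h\in\cH_n:\tau(h)\leq2h\}$. Since $\Delta(h)\geq1/\sigma$, we have $nh\geq\ln n$ on this set if $\lambda\geq2\sigma$. Bernstein's inequality then gives $\PP(|S_{x,h}|>\tau(h)/4)\leq Cn^{-c\lambda}$. Also,
$$C\frac{\Delta^2(h)\ln n}{nh^2}=\frac{C\tau^2(h)}{\lambda^2h}\leq\frac{\tau(h)}4$$
for $\lambda$ large. Fix $x$. By Lemma \ref{dec}, outside an event of probability at most $Cn^{1-c\lambda}$,
\begin{equation}\label{good}
|\hat\kappa_h(x)-\kappa_f(x)|\leq C'h^s+\hat v_x(h)\quad\text{for all admissible }h .
\end{equation}
For admissible $h$ we always have $|\hat\kappa_h(x)|\leq Ch^{-\alpha-1}\hat\Delta(h)\leq Cn^{\alpha+2}$. So for $\lambda$ large, the exceptional event contributes at most $C/n$ to the mean squared error at $x$.

Assume (\ref{good}). As $\hat v_x$ is nonincreasing in $h$, we have $\hat b_x(h)\leq2C'h^s$. For any admissible $h$, the definition (\ref{select}) of $\hat h=\hat h(x)$ gives
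$$|\hat\kappa_{\hat h}(x)-\hat\kappa_h(x)|\leq\hat b_x(h\vee\hat h)+2\hat v_x(h\wedge\hat h)\leq2\big(\hat b_x(h)+2\hat v_x(h)\big).$$
Hence $|\hat\kappa_{\hat h}(x)-\kappa_f(x)|\leq C(h^s+(x+h)^{-\alpha}\tau(h))$ for every $h\in\cH_n$ with $\tau(h)\leq h/2$. We integrate over $x$ and use (\ref{transfer}) to obtain the oracle inequality.

Finally let $H\in\cJ(\gamma,c_0)$, and let $h'(x)$ be the bandwidth (\ref{band}) with $n/\ln n$ in place of $n$, also in the definition of $h_0$. Choose $h\in\cH_n\cap[h'(x),2h'(x)]$. By (\ref{delta}), $\tau(h)\leq C(x+h)^\alpha h^s$. As $s>1$, this is at most $h/2$ for $n$ large. The infimum in the oracle inequality is thus at most $Ch'(x)^{2s}$, and the integral is $O(R_{n/\ln n})$ as in the proof of Theorem \ref{thmrate} (i). $\Box$

\end{document}
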